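\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Wc}{\mathcal W}
\newcommand{\N}{\mathfrak N}
\newcommand{\Nz}{\mathfrak N^{\rm zr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\hx}{\hat x}
\DeclareMathOperator{\clip}{clip}
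\DeclareMathOperator{\Est}{Est}

\title{\Large\bfseries How the Dual Radius Governs the Cost of Noise in\\ Dual-Quadratic Nonconvex Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou (2026) showed that zero-respecting algorithms cannot improve the $\kappa\eps^{-4}$ stochastic rate of SAPD+ for $L$-smooth, $\mu$-strongly concave minimax problems, where $\kappa=L/\mu$. The hard objective has dual Hessian $-\mu I$, and its dual domain has radius of order $R_*=\eps/\sqrt{\mu L}$. We determine the cost of noise for objectives with this Hessian as a function of the radius $R$. Let $\Delta$ bound the initial primal and dual suboptimality, let $\sigma_x^2,\sigma_y^2$ bound the variances of the two partial gradients, and let $\kappa$, $L\Delta/\eps^2$ and $LR/\eps$ exceed an absolute constant. On a dual ball, and in high dimension, every randomized algorithm needs order
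\[
\frac{L\Delta}{\eps^4}\Big(\sigma_x^2+\kappa\sigma_y^2\min\big\{(R/R_*)^2,(R_*/R)^{1/2}\big\}\Big)
+\frac{\kappa\sigma_y^2}{\eps^2}\min\big\{1,(R/R_*)^2\big\}
\]
calls to reach Moreau-envelope stationarity $\eps$. An algorithm attains this bound up to an additive noise-free term $O(\sqrt\kappa L\Delta\eps^{-2})$. The SAPD+ dependence on dual noise is therefore necessary on balls only at radii of order $R_*$. For fixed $R$ and small $\eps$, dual noise costs $\kappa^{5/4}\eps^{-7/2}$ and the $\eps^{-4}$ term is free of $\kappa$. We give the corresponding bounds on boxes for zero-respecting algorithms. For general unconstrained problems with a Lipschitz $k$th derivative, $k\ge2$, and $\sigma_x\le\sigma_y$, the same tools give the tight high-accuracy rate $\kappa^{3/2+1/(2k)}\eps^{-3-1/k}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the stochastic first-order complexity of
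\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\Phi(x),\qquad \Phi(x)=\max_{y\in\Y}f(x,y),
\end{equation}
for a jointly $L$-smooth objective that is $\mu$-strongly concave in $y$. Write $\kappa=L/\mu$. The leading term in the complexity of SAPD+ \cite{sapd} is proportional to $\kappa\eps^{-4}$. Zhou \cite{zhou} proved a matching lower bound for zero-respecting algorithms, even when primal gradients are exact. The hard objective is \emph{dual-quadratic}:
\begin{equation}\label{eq:dq}
f(x,y)=H(x)+\ip{q(x)}{y}-\frac\mu2\norm y^2 .
\end{equation}
This form arises whenever a Lagrangian, or a worst-case weighting of losses, is regularized by a squared norm.

The instance in \cite{zhou} lives on a dual box of radius $10\sqrt{370}\,R_*$, where
\[
R_*=\frac{\eps}{\sqrt{\mu L}}.
\]
The box thus shrinks to a point as $\eps\to0$, and that paper leaves open whether its construction extends to an unconstrained dual domain. Other instances do give $\kappa\eps^{-4}$ without constraints \cite{zwy,fresh}, but they are not of the form \eqref{eq:dq}. We ask:
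\begin{center}
\emph{For which dual radii can a dual-quadratic problem force the rate $\kappa\eps^{-4}$,\\ and what is the correct rate at the other radii?}
\end{center}

For a dual ball of radius $R$, in the parameter regime \eqref{eq:regime}, we show that the optimal coefficient of $L\Delta\sigma_y^2\eps^{-4}$ is of order
\begin{equation}\label{eq:coefficient}
\kappa\cdot\min\big\{(R/R_*)^2,\ (R_*/R)^{1/2}\big\}.
\end{equation}
Here $\sigma_y^2$ is the dual variance and $\Delta$ is the initialization budget. The coefficient peaks at the scale used in \cite{zhou} and decays polynomially on both sides. In particular, no construction with dual Hessian $-\mu I$ gives $\kappa\eps^{-4}$ as $\eps\to0$ on an unconstrained dual domain, or on a ball or box of fixed radius.

\paragraph{Why the radius matters.}
To follow a descent path, an algorithm needs $q(x)$ to accuracy $\eps/\sqrt\kappa$. One such estimate takes $\kappa\sigma_y^2/\eps^2$ calls. If $\Y$ contains a ball of radius $R$, joint smoothness forces the Jacobian of $q$ to be $(L/R)$-Lipschitz. So $q$ is affine, to the required accuracy, over distances $(\eps/L)\sqrt{R/R_*}$. A path of length $\Delta/\eps$ has $(L\Delta/\eps^2)\sqrt{R_*/R}$ pieces of that length. For $R\ge R_*$, we prove that the price of one estimate per piece is necessary and sufficient.

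\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.5em]
\item \textbf{A lower bound as a function of the radius.} We prove the lower bound \eqref{eq:coefficient} for arbitrary randomized algorithms with exact primal gradients. Stretching the links of the instance in \cite{zhou} would also enlarge its concealed signal. We keep the signal small by adding a primal variable that almost cancels the dual curvature.
\item \textbf{An algorithm that matches every noise term.} It tracks the solution of a moving proximal problem with clipped steps and extrapolated queries. It has a deterministic budget, loses no logarithm, and needs only unbiased gradients of bounded variance.
\item \textbf{Tight noise terms under higher-order smoothness.} For unconstrained problems with a Lipschitz Hessian and $\sigma_x\le\sigma_y$, the high-accuracy complexity is of order $\kappa^{7/4}\eps^{-7/2}$. We obtain the corresponding rate at every order of smoothness.
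\end{itemize}

The model is set out in Section~\ref{sec:prelim} and earlier work in Section~\ref{sec:related}. Section~\ref{sec:results} contains the theorems. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. The appendix supplies the supporting estimates.

\section{Preliminaries}\label{sec:prelim}

Vector norms are Euclidean, and derivatives $D^n$ carry the induced operator norm. We write $\Pi_Z$ for projection onto $Z$, and $\clip_\gamma$ for projection onto the centered ball of radius $\gamma$. Constants hidden by $O,\Omega,\Theta$ are absolute unless a subscript shows a dependence.

\subsection{Problem classes}

\begin{assumption}\label{asm:smooth}
The set $\Y$ is closed and convex, and $0\in\Y$. The function $f$ is $C^1$ near $\R^{d_x}\times\Y$, its gradient is $L$-Lipschitz on that set, and each $f(x,\cdot)$ is $\mu$-strongly concave on $\Y$.
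\end{assumption}

\begin{assumption}\label{asm:gap}
Both $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.
\end{assumption}

The bounds in \cite{sapd,zhou} use the primal-dual gap $G_0=\Phi(0)-\inf_xf(x,0)$. Since $\Phi\ge f(\cdot,0)$, the condition $G_0\le\Delta$ implies Assumption~\ref{asm:gap}.

We consider three classes of problems satisfying both assumptions, in all finite dimensions.
\begin{itemize}[leftmargin=1.5em]
\item $\Q_2(R)$: the objective has the form \eqref{eq:dq} and $\Y=\{y:\norm y\le R\}$.
\item $\Q_\infty(R)$: the objective has the form \eqref{eq:dq} and $\Y=[-R,R]^{d_y}$.
\item $\Hc_k(L_k)$, for $k\ge2$: $\Y=\R^{d_y}$ and $D^kf$ is $L_k$-Lipschitz.
\end{itemize}
The value $R=\infty$ is allowed and means $\Y=\R^{d_y}$.

\subsection{Oracles, algorithms and stationarity}

\begin{definition}[Oracle]
At a query $(x,y)\in\R^{d_x}\times\Y$, the oracle draws a fresh sample and returns an unbiased estimate of $\nabla f(x,y)$. The primal part has variance at most $\sigma_x^2$ and the dual part has variance at most $\sigma_y^2$.
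\end{definition}

\begin{definition}[Algorithms]
A randomized algorithm knows $\Y$, the dimensions and the parameters. Its feasible queries and its output are measurable functions of a private seed and the earlier replies. It is \emph{zero-respecting} if each query, and the output, is nonzero only in coordinates where an earlier reply was nonzero.
\end{definition}

The maximizer $y^*(x)$ is unique, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ by Danskin's theorem. The function $\Phi$ is $L$-weakly convex. As in \cite{sapd,zhou}, we take $\eta=1/(2L)$, put $\Phi_\eta(x)=\min_{x'}\{\Phi(x')+L\norm{x'-x}^2\}$, and require
\begin{equation}\label{eq:criterion}
\E\norm{\nabla\Phi_\eta(\hx)}\le\eps .
\end{equation}
The minimizer $x'$ satisfies $\nabla\Phi_\eta(x)=2L(x-x')=\nabla\Phi(x')$. Hence, as in the comparison argument of \cite{zhou},
\begin{equation}\label{eq:compare}
\norm{\nabla\Phi(x)}\le\tfrac32\norm{\nabla\Phi_\eta(x)}\qquad\text{if $\Phi$ is $L$-smooth.}
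\end{equation}
Let $\N(\mathcal C)$ be the least deterministic call budget with which a randomized algorithm achieves \eqref{eq:criterion} for all problems in $\mathcal C$ and all oracles. Define $\Nz(\mathcal C)$ in the same way for zero-respecting algorithms.

\section{Related Work}\label{sec:related}

\paragraph{Strongly concave problems.}
SAPD+ uses $O(\kappa LG_0\eps^{-2}+(\sigma_x^2+\kappa\sigma_y^2)LG_0\eps^{-4})$ calls \cite{sapd}. Li et al.\ \cite{li} proved a lower bound with the factor $\kappa^{1/3}$. Zhou \cite{zhou} raised it to $\kappa$ on a small dual box, and Zhang, Wu and Yang \cite{zwy} did so independently without constraints. Both results concern zero-respecting algorithms. Wu et al.\ \cite{fresh} treat all randomized algorithms and determine the unconstrained primal-gradient complexity up to logarithms. These works settle the leading term for the full smooth class. They do not describe how it depends on the dual radius within the class \eqref{eq:dq}, or on higher-order smoothness.

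For merely concave problems, Wu, Gu and Yang \cite{wgy} prove an $\eps^{-6}$ lower bound for zero-respecting algorithms. The branch $R\le R_*$ of \eqref{eq:coefficient} is this familiar rate, and its upper bound follows by standard dual regularization. On that branch our contribution is a dual-quadratic instance that defeats all randomized algorithms. To our knowledge, both bounds are new on the branch $R\gg R_*$.

\paragraph{Lower-bound tools.}
Nonconvex chains with hidden directions come from Carmon et al.\ \cite{carmon}. Bernoulli concealment and smooth indicators of the frontier come from Arjevani et al.\ \cite{arjevani}. Our base function is a variant of the block chain of Peng et al., which we take from the account in \cite[Appendix~D.1]{zhoufs}. Removing a link from the primal gradient by expanding a square is the idea of \cite{zhou}. We add the amplifying primal variable and a coupling whose size does not grow with the length of the chain.

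The lower bound for $\Hc_k$ uses the quadratic lifting of \cite{zwy}, which also appears for exact Hessian oracles in \cite{hessian}. The main new part of that result is the matching upper bound.

\paragraph{Extrapolated estimators.}
Wang, Fang and Liu \cite{wfl} query extrapolated points to track the inner map of a composition. Arnold et al.\ \cite{arnold} use the same device for gradients, under the name implicit gradient transport. Cutkosky and Mehta \cite{cm} combine it with normalized steps and obtain $\eps^{-7/2}$ for minimization with a Lipschitz Hessian. Higher-order finite differences have been used in stochastic bilevel optimization \cite{bilevel}. For $k=2$, our estimator is implicit gradient transport with a weight that depends on the distance travelled. We run it inside the stochastic extragradient method \cite{jnt}, in a way that yields the optimal dependence on $\kappa$.

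\section{Main Results}\label{sec:results}

Define
\[
\kappa_R=\kappa\min\{1,(R/R_*)^2\}=\min\{\kappa,L^2R^2/\eps^2\},\qquad
\theta_R=\min\{1,\sqrt{R_*/R}\},
\]
and, for $a>0$,
\[
S(a)=\frac{L\Delta\sigma_x^2}{\eps^4}+\frac{a\sigma_y^2}{\eps^2}\Big(1+\theta_R\frac{L\Delta}{\eps^2}\Big).
\]
Throughout, $C_0$ is a sufficiently large absolute constant.

\begin{theorem}[Dependence on the dual radius]\label{thm:radius}
Let $\sigma_x,\sigma_y\ge0$ and $R\in(0,\infty]$, and suppose
\begin{equation}\label{eq:regime}
\min\{\kappa,\ L\Delta/\eps^2,\ LR/\eps\}\ge C_0 .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item On balls, $\N(\Q_2(R))$ is $\Omega(S(\kappa_R))$ and $O\big(S(\kappa_R)+\sqrt{\kappa_R}\,L\Delta\eps^{-2}\big)$.
\item On boxes, $\Nz(\Q_\infty(R))$ is $\Omega(S(\kappa))$ and $O\big(S(\kappa)+\sqrt\kappa\,L\Delta\eps^{-2}\big)$.
\end{enumerate}
A randomized algorithm attains the upper bound in (b) for dual-quadratic problems on any closed convex $\Y$ that contains the centered ball of radius $R$. If also $\eps R\le\sqrt\kappa\,\Delta/C_0$, then (a) and (b) remain true for the subclasses with $G_0\le\Delta$.
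\end{theorem}

The two sides agree whenever the noise terms dominate, for instance when $\sigma_x\ge\kappa^{1/4}\eps$. We do not prove a lower bound for the noise-free term in these classes. At $R=\infty$ we have $\theta_R=0$, so dual noise contributes only the additive term $\kappa\sigma_y^2\eps^{-2}$.

\begin{table}[htbp]
\centering\small
\caption{The optimal term proportional to $\Delta\sigma_y^2$ for dual-quadratic problems under \eqref{eq:regime}. The lower bound of \cite{zhou} corresponds to the middle entry of the second row.}
\begin{tabular}{@{}llll@{}}
\toprule
Domain and algorithms & $R\ll R_*$ & $R=\Theta(R_*)$ & $R\gg R_*$\\
\midrule
Ball, randomized & $L^3R^2\Delta\sigma_y^2\eps^{-6}$ & $\kappa L\Delta\sigma_y^2\eps^{-4}$ & $\kappa^{5/4}\sqrt{L/R}\,\Delta\sigma_y^2\eps^{-7/2}$\\[3pt]
Box, zero-respecting & $\kappa L\Delta\sigma_y^2\eps^{-4}$ & $\kappa L\Delta\sigma_y^2\eps^{-4}$ & $\kappa^{5/4}\sqrt{L/R}\,\Delta\sigma_y^2\eps^{-7/2}$\\
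\bottomrule
\end{tabular}
\end{table}

In Theorem~\ref{thm:radius}, the extra regularity of $q$ is a consequence of joint smoothness. If regularity is assumed instead, the form \eqref{eq:dq} can be dropped.

\begin{theorem}[Higher-order smoothness]\label{thm:smooth}
Let $k\ge2$, $L_k>0$, $\sigma_x\le\sigma_y$ and $\min\{\kappa,L\Delta/\eps^2\}\ge C_0$. Put
\[
S_k=\frac{\kappa\sigma_y^2}{\eps^2}\Big(1+\frac{L\Delta}{\eps^2}\min\big\{1,(L_kR_*^{k-1}/\mu)^{1/k}\big\}\Big).
\]
Then $\N(\Hc_k(L_k))$ is $\Omega_k(S_k)$ and $O_k(S_k+\kappa L\Delta\eps^{-2})$.
\end{theorem}

\begin{corollary}[Tight rates at high accuracy]\label{cor:fixed}
Fix all parameters except $\eps$, with $\kappa\ge C_0$, $R<\infty$ and $\sigma_y>0$. For all sufficiently small $\eps$, both $\N(\Q_2(R))$ and $\Nz(\Q_\infty(R))$ are
\[
\Theta\Big(\frac{L\Delta\sigma_x^2}{\eps^4}+\frac{\kappa^{5/4}\sqrt{L/R}\,\Delta\sigma_y^2}{\eps^{7/2}}\Big).
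\]
If $\sigma_x\le\sigma_y$, then for all sufficiently small $\eps$,
\[
\N(\Hc_k(L_k))=\Theta_k\Big(\frac{\kappa^{3/2+1/(2k)}L_k^{1/k}\Delta\sigma_y^2}{\eps^{3+1/k}}\Big).
\]
The same rates hold when \eqref{eq:criterion} is replaced by $\E\norm{\nabla\Phi(\hx)}\le\eps$.
\end{corollary}

\begin{proof}
Substitute $R_*=\eps\sqrt\kappa/L$ in the two theorems. The terms not displayed are of order $\eps^{-2}$ at fixed parameters. Appendix~\ref{app:gradient} treats the primal-gradient criterion.
\end{proof}

\section{The Amplified Dual Chain}\label{sec:lower}

The proof has four steps. We build a chain together with a bounded vector field that points along its next hidden direction. We couple this field weakly to the dual variable and amplify the response. We then conceal the field with a Bernoulli oracle, and finally restore the units. For $R\ge R_*$ the resulting scales are
\[
\underbrace{\Theta(\eps/(L\theta_R))}_{\text{length of a link}},\qquad
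\underbrace{\Theta(\theta_RL\Delta/\eps^2)}_{\text{number of links}},\qquad
\underbrace{\Theta(\eps/\sqrt\kappa)}_{\text{concealed signal}}.
\]

\subsection{Step 1: A chain with a bounded frontier field}

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,1/4]$ and $\pi/2$ on $[1/2,\infty)$. Set $\Gamma=\sin^2\vartheta$. Let $v_1,\dots,v_T\in\R^d$ be unit vectors. For $w=(w_1,\dots,w_T)\in(\R^d)^T$, put $s_0=1$ and
\[
\psi(w_i)=\frac{w_i}{\sqrt{1+\norm{w_i}^2}},\qquad
s_i=\ip{v_i}{\psi(w_i)},\qquad
\omega_i=\Gamma(s_{i-1})\prod_{l=i}^T\big(1-\Gamma(s_l)\big).
\]
The weights $\omega_i$ are nonnegative, and their sum telescopes to $1-\Gamma(s_T)\le1$. Define
\begin{gather*}
F(w)=\frac{\norm w^2}{16}-\sum_{i=1}^T\Gamma(s_{i-1})^2(1+s_i),\qquad
b(w)=(\omega_iv_i)_{i=1}^T,\qquad P(w)=(\omega_i\psi(w_i))_{i=1}^T,\\
Q=b+P,\qquad W=\ip bP=\sum_{i=1}^T\omega_i^2s_i,\qquad U=F+\tfrac12\norm Q^2 .
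\end{gather*}
Then $\norm b\le1$, $\norm Q\le2$ and $U\ge F\ge-2T$. At the origin, $F=-1$, $U=-1/2$ and $\norm{\nabla F}=\norm Q=1$.

\begin{lemma}[Basic properties]\label{lem:basic}
If $s_T<1/2$, then $\norm{\nabla F(w)}\ge1/32$. Moreover, there are constants $K_n$, independent of $T$, $d$ and $v$, such that for all $w$ and $h$,
\[
\sum_{i=1}^T\norm{D^nQ_i(w)[h,\dots,h]}\le K_n\norm h^n,\qquad \norm{D^nW(w)}\le K_n\qquad(n\ge1),
\]
and $\norm{D^nF(w)},\norm{D^nU(w)}\le K_n$ for $n\ge2$.
\end{lemma}

The proof is in Appendix~\ref{app:basic}. We fix the absolute constants
\[
K=\max\{1,K_1,K_2\},\qquad c_1=\frac1{200K},\qquad\bar\theta=\frac{c_1}{66}.
\]

\begin{lemma}[Cancellation at the frontier]\label{lem:local}
Let $0\le j<T$. On the open set $\Wc_j=\{w:s_l<1/4\text{ for all }l>j\}$, we have $\omega_i=0$ for $i>j+1$. On this set the weights $\omega_i$ are functions of $s_1,\dots,s_j$, and $P$, $F+W$ and $U$ are given by formulas that do not involve $v_{j+1},\dots,v_T$.
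\end{lemma}

\begin{proof}
On $\Wc_j$ we have $\Gamma(s_l)=0$ for $l>j$. This proves the claims about $\omega$ and $P$, and gives $\omega_{j+1}=\Gamma(s_j)$. The terms containing $s_{j+1}$ in $F$ and $W$ therefore cancel:
\begin{align*}
F+W&=\frac{\norm w^2}{16}-\Gamma(s_j)^2+\sum_{i\le j}\big[\omega_i^2s_i-\Gamma(s_{i-1})^2(1+s_i)\big],\\
U&=F+W+\frac12\sum_{i\le j+1}\omega_i^2\big(1+\norm{\psi(w_i)}^2\big).\qedhere
\end{align*}
\end{proof}

\subsection{Step 2: Amplifying a weak dual signal}

Take $0<\theta\le\bar\theta$. The primal variable is $x=(u,w)$, and $u,w,y\in(\R^d)^T$. Fix a smooth $\iota:[0,\infty)\to[0,1]$ that equals $1$ on $[0,4]$ and $0$ on $[5,\infty)$. Let $\chi(u)=\int_0^{\norm u}t\,\iota(t)\,dt$. Then $0\le\chi\le13$, $\nabla\chi(u)=\iota(\norm u)u$, and $\nabla^2\chi$ is bounded by an absolute constant. Define
\begin{equation}\label{eq:f}
f^\circ=\theta U(w)+\frac\theta2\norm u^2-\chi(u)+\ip{u+\theta Q(w)}{y}+\frac{y_0}\theta-\frac m2\big(\norm y^2+y_0^2\big).
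\end{equation}
We use this objective in two settings.
\begin{enumerate}[label=(\Roman*)]
\item Here $m=1$ and the scalar $y_0$ is absent. The domain $\Y^\circ$ is the ball of radius $1/\theta$ or, when $d=1$, the box of radius $1/\theta$.
\item Here $\theta=\bar\theta$ and $0<m\le1$. The pair $(y_0,y)$ ranges over the ball $\Y^\circ$ of radius $1/\theta$.
\end{enumerate}
Setting (I) will give large radii and setting (II) small radii. For small $u$, maximizing over $y$ produces a term close to $\norm u^2/2$, which $\chi$ cancels. The curvature left in $u$ is of order $\theta$. A signal $\theta Q$ therefore moves $u$ and $y^*$ by a distance of order one.

\begin{lemma}[Properties of the objective]\label{lem:objective}
There is an absolute constant $C_1\ge6+K$ such that, in both settings, $f^\circ$ and its primal function $\Phi^\circ$ satisfy the following.
\begin{enumerate}[label=(\roman*)]
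\item Both $f^\circ$ and $\Phi^\circ$ are $C_1$-smooth on their domains.
\item Both gaps in Assumption~\ref{asm:gap} are at most $C_1\theta T$.
\item If $s_T(w)<1/2$, then $\norm{\nabla\Phi^\circ(x)}\ge c_1\theta$.
\end{enumerate}
In addition, the primal-dual gap of $f^\circ$ is at most $C_1\theta T+13$.
\end{lemma}

\begin{proof}
Let $\phi(a)$ be the maximum over $\Y^\circ$ of $\ip ay+y_0/\theta-\frac m2(\norm y^2+y_0^2)$. Then
\[
\Phi^\circ=\theta U+\frac\theta2\norm u^2-\chi(u)+\phi(u+\theta Q),\qquad y^*=\nabla\phi(u+\theta Q).
\]
In setting (I), $\nabla\phi=\Pi_{\Y^\circ}$ and $\phi(0)=0$. In setting (II), the maximizer is the projection of $(1/\theta,a)/m$, which has norm at least $1/\theta$. Hence $\nabla\phi(a)=a/\sqrt{1+\theta^2\norm a^2}$, and $\phi(0)\le\bar\theta^{-2}$. In both settings $\phi$ is convex and $1$-smooth, $\nabla\phi(0)=0$, $0\le\phi(0)\le\bar\theta^{-3}\theta$, and
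\begin{equation}\label{eq:phi}
\norm{\nabla\phi(a)-a}\le63\theta^2\qquad\text{for }\norm a\le5 .
\end{equation}
Using \eqref{eq:phi} when $\norm u\le5$, and monotonicity of $\nabla\phi$ otherwise, we get
\begin{equation}\label{eq:radial}
\ip{\nabla\phi(u)-\nabla\chi(u)}{u}\ge-63\theta^2\norm u\,\mathbf 1\{\norm u\le5\}.
\end{equation}

(i) The only part of $\nabla^2f^\circ$ that depends on the dual variable is $\theta\sum_i\ip{D^2Q_i}{y_i}$. Since $\norm{y_i}\le1/\theta$, Lemma~\ref{lem:basic} bounds its norm by $K_2$. All other parts are bounded by absolute constants. The map $y^*$ is $(1+K)$-Lipschitz and $\nabla_xf^\circ$ does not involve $y_0$, so $\Phi^\circ$ is also $O(1)$-smooth.

(ii) Convexity gives $\phi(u+\theta Q)\ge\phi(u)-2\theta\norm u$. Integrating \eqref{eq:radial} along a ray gives $\phi(u)-\chi(u)\ge\phi(0)-315\theta^2\ge\phi(0)-\theta$. Therefore
\[
\Phi^\circ\ge\phi(0)-2\theta T-\theta+\frac\theta2\norm u^2-2\theta\norm u\ge\phi(0)-5\theta T .
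\]
Also $\Phi^\circ(0)\le-\theta/2+\phi(0)+\theta^2/2\le\phi(0)$ and $f^\circ(0,0)=-\theta/2$. This proves (ii). The bound on the primal-dual gap follows from $f^\circ(x,0)\ge-2\theta T-13$.

(iii) Suppose $\norm{\nabla\Phi^\circ(x)}<c_1\theta$. We have
\[
\nabla_u\Phi^\circ=\theta u-\nabla\chi(u)+y^*,\qquad
\nabla_w\Phi^\circ=\theta\big[\nabla F+DQ^\top(Q+y^*)\big].
\]
Take the inner product of the first identity with $u$. By \eqref{eq:radial} and $\norm{y^*-\nabla\phi(u)}\le2\theta$, we obtain $\norm u\le c_1+63\theta+2\le3$. So $\nabla\chi(u)=u$, and \eqref{eq:phi} gives $y^*=u+\theta Q+\zeta$ with $\norm\zeta\le63\theta^2$. The first identity now reads $\nabla_u\Phi^\circ=\theta(u+Q)+\zeta$. It follows that
\[
\norm{u+Q}\le c_1+63\theta,\qquad\norm{Q+y^*}\le c_1+66\theta\le2c_1 .
\]
The second identity yields $\norm{\nabla F}\le c_1+2Kc_1<1/32$. By Lemma~\ref{lem:basic}, $s_T\ge1/2$.
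\end{proof}

We also need two simpler objectives. In each, the whole of $x\in(\R^d)^T$ plays the role of $w$ in (iii).

The first is $f^{\rm p}(x,y)=F(x)-y^2/2$, with $y$ in any centered interval. By Lemma~\ref{lem:basic}, it satisfies (i)--(iii) with $\theta=1$.

The second is the lifting of \cite{zwy},
\[
f^{\rm s}(x,y)=\theta F(y)-\norm{y-x}^2,\qquad y\in(\R^d)^T,\quad0<\theta\le\bar\theta .
\]
Since $\theta F$ is $1$-smooth, $f^{\rm s}$ is $5$-smooth and $1$-strongly concave, and $y^*$ is $2$-Lipschitz. We have $\nabla\Phi^{\rm s}(x)=2(y^*-x)=\theta\nabla F(y^*)$. Thus $\Phi^{\rm s}$ is $6$-smooth, and
\[
\theta\norm{\nabla F(x)}\le\theta\norm{\nabla F(y^*)}+\norm{y^*-x}=\tfrac32\norm{\nabla\Phi^{\rm s}(x)}.
\]
Finally, $\Phi^{\rm s}\ge\theta F\ge-2\theta T$ and $\Phi^{\rm s}(0)\le f^{\rm s}(0,0)+\theta^2/2\le0$. So (i)--(iii) hold for $f^{\rm s}$ too.

\subsection{Step 3: Concealing the next direction}

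Let $\xi\sim\operatorname{Bernoulli}(p)$. For $f^\circ$, the oracle returns the exact gradient except in the block $y$, where it returns
\begin{equation}\label{eq:oracle}
u-my+\theta P(w)+\frac\xi p\,\theta\,b(w).
\end{equation}
For $f^{\rm p}$ and $f^{\rm s}$, it replaces $\nabla F$ by $\nabla(F+W)-(\xi/p)\nabla W$. Each oracle is unbiased, and its error is $\xi/p-1$ times a vector of norm at most $K\theta$. The error is purely primal for $f^{\rm p}$ and purely dual for the other two objectives.

Call the argument of $F$ the \emph{chain variable} of a query. Lemma~\ref{lem:local} gives all three oracles the following property.
\begin{quote}
(C) For each $j<T$ there is a measurable rule, independent of $v$, that computes the reply whenever the chain variable lies in $\Wc_j$. Its inputs are the query, $\xi$, the vectors $v_1,\dots,v_{j+\xi}$, and at most one inner product of $v_{j+1}$ with a block of the query.
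\end{quote}
For $f^{\rm p}$ and $f^{\rm s}$, the vector $v_{j+1}$ enters only through $\xi\nabla W$. For $f^\circ$, it enters \eqref{eq:oracle} only through $\xi b$. It also appears in the primal gradient of $\ip Qy=\sum_{i\le j+1}\omega_i\ip{v_i+\psi(w_i)}{y_i}$, but only through the number $\ip{v_{j+1}}{y_{j+1}}$.

\begin{lemma}[Progress]\label{lem:progress}
Consider an algorithm that makes $N\le T/(4p)$ calls to one of these oracles. Let $\hat w$ be the part of its output that appears in (iii). Then $\Prob(s_T(\hat w)<1/2)\ge1/2$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The algorithm is arbitrary, $d\ge N+64T(N+1)^2$, and $v$ is chosen suitably.
\item The algorithm is zero-respecting, $d=1$, all $v_i=1$, and the objective is $f^{\rm p}$ or $f^\circ$ in setting (I).
\end{enumerate}
\end{lemma}

Appendix~\ref{app:progress} gives the proof. It shows that $N$ inner products reveal almost nothing about a random direction, so each link requires its own Bernoulli success.

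\subsection{Step 4: Restoring the units}

Let $f^\bullet$ be one of the three objectives, with its parameter $\theta$. Put
\[
L_0=\frac L{C_1},\qquad\lambda=\frac{4\eps}{c_1L_0\theta},\qquad
c_2=\frac{c_1^2}{32C_1^2},\qquad T=\Big\lfloor c_2\theta\frac{L\Delta}{\eps^2}\Big\rfloor .
\]
For a dual scale $\nu$, define $f(x,y)=L_0\lambda^2f^\bullet(x/\lambda,y/\nu)$. The dual domain and the oracle are rescaled accordingly.

\begin{lemma}[Scaling]\label{lem:scale}
Suppose $T\ge1$ and $\nu\ge\lambda$. Then $f$ is $L$-smooth and both of its gaps are at most $\Delta/2$. For a suitable $p$, the oracle obeys the variance bounds and the algorithms in Lemma~\ref{lem:progress} need
\begin{equation}\label{eq:scaled}
\Omega\Big(\Big(1+\theta\frac{L\Delta}{\eps^2}\Big)\frac{\bar\sigma^2}{\eps^2}\Big)
\end{equation}
calls. Here $\bar\sigma=\sigma_x$ for $f^{\rm p}$, and $\bar\sigma=\sigma_y\nu/\lambda$ otherwise. The bound holds both for \eqref{eq:criterion} and for $\E\norm{\nabla\Phi(\hx)}\le\eps$.
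\end{lemma}

\begin{proof}
By (i) and $\nu\ge\lambda$, both $f$ and $\Phi$ are $L$-smooth. By (ii), the gaps are at most $C_1\theta TL_0\lambda^2\le\Delta/2$.

After scaling, the vector that multiplies $\xi/p-1$ has norm at most $4K\eps/c_1$ if it is primal, and at most $(4K\eps/c_1)\lambda/\nu$ if it is dual. Since $\E(\xi/p-1)^2=1/p-1$, the choice $1/p=1+(c_1\bar\sigma/(4K\eps))^2$ is admissible.

Let $N\le T/(4p)$. By Lemma~\ref{lem:progress} and (iii), with probability at least $1/2$ we have $\norm{\nabla\Phi(\hx)}\ge L_0\lambda c_1\theta=4\eps$. On that event $\norm{\nabla\Phi_\eta(\hx)}\ge8\eps/3$ by \eqref{eq:compare}. Both criteria therefore fail. Finally, $\lfloor a\rfloor\ge(1+a)/3$ for $a\ge1$, so $T/(4p)$ is at least of order \eqref{eq:scaled}.
\end{proof}

When $T=0$, a two-point test replaces the chain. Appendix~\ref{app:twopoint} proves the following lemma.

\begin{lemma}[One estimate]\label{lem:twopoint}
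Let $\kappa\ge4$, $L\Delta\ge128\eps^2$ and $16R_*\le R\le\infty$. There are two quadratic polynomials of the form \eqref{eq:dq} on $\R\times[-R,R]$, satisfying Assumption~\ref{asm:smooth} and $G_0\le\Delta$, on which any algorithm needs $\Omega(\kappa\sigma_y^2/\eps^2)$ calls to achieve \eqref{eq:criterion}. Their primal gradients are returned exactly.
\end{lemma}

\subsection{Proof of the lower bounds}

Write $R_1=4\eps/(c_1\sqrt{\mu L_0})=(4\sqrt{C_1}/c_1)R_*$. Then $\lambda\sqrt{L_0/\mu}=R_1/\theta$.

\begin{proof}[Lower bounds in Theorem~\ref{thm:radius}]
It suffices to prove the two noise terms separately.

\textbf{Primal noise.} Use $f^{\rm p}$ with $\theta=1$ and $\nu=\lambda\sqrt{L_0/\mu}$, on the interval $[-R/\nu,R/\nu]$. The scaled problem lies in both classes. Condition \eqref{eq:regime} gives $T\ge1$ and $\nu\ge\lambda$, and Lemma~\ref{lem:scale} gives $\Omega(L\Delta\sigma_x^2\eps^{-4})$.

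\textbf{Dual noise on balls.} Lemma~\ref{lem:twopoint} covers $R=\infty$. For $R<\infty$, use $f^\circ$ with
\[
\theta=\min\{\bar\theta,\sqrt{R_1/R}\},\qquad\nu=\theta R,\qquad m=\theta^4(R/R_1)^2 .
\]
If $R\ge R_1/\bar\theta^2$, then $m=1$ and we take setting (I). Otherwise $\theta=\bar\theta$ and $m<1$, and we take setting (II). The scaled domain has radius $\nu/\theta=R$. The scaled dual Hessian is $-(mL_0\lambda^2/\nu^2)I=-\mu I$. Moreover,
\[
\theta=\Theta(\theta_R),\qquad(\nu/\lambda)^2=m\kappa/C_1=\Theta(\kappa_R).
\]
Since $\kappa_R\ge C_0$, we have $\nu\ge\lambda$. If $T\ge1$, Lemma~\ref{lem:scale} gives the dual term of $S(\kappa_R)$.

If $T=0$, then $\theta L\Delta/\eps^2<1/c_2$, so that term is $O(\kappa\sigma_y^2/\eps^2)$. By \eqref{eq:regime}, this case forces $\theta<\bar\theta$, and hence $R\ge16R_*$. Lemma~\ref{lem:twopoint} then applies.

\textbf{Dual noise on boxes.} For $R\ge R_1/\bar\theta^2$, repeat the argument with the box in setting (I) and Lemma~\ref{lem:progress}(b).

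For smaller $R$, choose an integer $n$ such that $R'=R\sqrt n$ lies between $R_1/\bar\theta^2$ and $2R_1/\bar\theta^2$. Let $f$ be the instance of radius $R'$, for which $T\ge1$. Let $E$ be the isometry that replaces each dual coordinate by $n$ copies divided by $\sqrt n$. On the box of radius $R$, consider
\[
f(x,E^\top y)-\frac\mu2\norm{(I-EE^\top)y}^2 .
\]
This function is dual-quadratic and $L$-smooth. The maps $E$ and $E^\top$ send the two boxes into one another, so $\Phi$ and the gaps do not change. Apply $E$ to the dual oracle error, and regard the $n$ copies of a coordinate as one block. The proof of Lemma~\ref{lem:progress}(b) is then unchanged. Since $\theta=\Theta(1)$ and $m=1$, we obtain the dual term of $S(\kappa)$.

\textbf{The primal-dual gap.} For $f^{\rm p}$, this gap equals the primal gap. For $f^\circ$, Lemma~\ref{lem:objective} gives $G_0\le\Delta/2+13L_0\lambda^2$, and
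\[
L_0\lambda^2=O\big(\eps^2/(L\theta_R^2)\big)=O\big(\eps^2/L+\eps R/\sqrt\kappa\big).
\]
So $G_0\le\Delta$ under the additional condition in the theorem.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:smooth}]
Use $f^{\rm s}$ with $\nu=\lambda\sqrt{L_0/\mu}=R_1/\theta$. The scaled objective is $\mu$-strongly concave, and $(\nu/\lambda)^2=\kappa/C_1\ge1$. Since $L_0\lambda^2=\mu\nu^2$,
\[
\norm{D^{k+1}f}\le\mu\nu^{1-k}\theta K_{k+1}=K_{k+1}\mu R_1^{1-k}\theta^k .
\]
This is at most $L_k$ when $\theta=\min\{\bar\theta,(L_kR_1^{k-1}/(K_{k+1}\mu))^{1/k}\}$. If $T\ge1$, Lemma~\ref{lem:scale} gives $\Omega_k(S_k)$. If $T=0$, then $S_k=O_k(\kappa\sigma_y^2/\eps^2)$, and we use Lemma~\ref{lem:twopoint} with $R=\infty$. Its instances are quadratic, so they belong to $\Hc_k(L_k)$.
\end{proof}

\section{A Matching Algorithm}\label{sec:upper}

Set $\tilde f(x,y)=f(x/\sqrt L,y/\sqrt\mu)$ on $Z=\R^{d_x}\times\sqrt\mu\,\Y$. This function is $1$-smooth in $x$ and $1$-strongly concave in $y$, and it has the same gaps as $f$. Let $\tilde\Phi$ be its primal function, and define
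\[
\Psi(\bar x)=\min_x\{\tilde\Phi(x)+\norm{x-\bar x}^2\}=\Phi_\eta(\bar x/\sqrt L),\qquad
M=(\nabla_x\tilde f,-\nabla_y\tilde f).
\]
Criterion \eqref{eq:criterion} becomes $\E\norm{\nabla\Psi}\le\eps/\sqrt L$. Both upper bounds follow from one statement.

\begin{proposition}\label{prop:upper}
Let $\tilde f$ be $1$-smooth in $x$ and $1$-strongly concave in $y$, with both gaps at most $\Delta$. Suppose $M$ is $(\Lambda-2)$-Lipschitz on $Z$ and $M=A+B$ there, where:
\begin{itemize}[leftmargin=1.5em]
\item one call gives an unbiased estimate $\hat A$ of $A$ at any point of $Z$, with variance at most $\varsigma_A^2$;
\item $B$ is defined on the whole space, $D^{k-1}B$ is $\rho$-Lipschitz for some $k\ge2$, and one call gives an unbiased estimate $\hat B$ at any point, with variance at most $\varsigma_B^2$.
\end{itemize}
For $0<r\le\sqrt\Delta$, Algorithm~\ref{alg} returns $\bar x$ with $\E\norm{\nabla\Psi(\bar x)}\le60r$. Its number of calls is deterministic and is
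\[
O_k\Big(\frac\Delta{r^2}\Big(\Lambda+\frac{\varsigma_A^2}{r^2}\Big)
+\frac{\varsigma_B^2}{r^2}\Big(1+\frac\Delta{r^2}\min\{1,(\rho r^{k-1})^{1/k}\}\Big)\Big).
\]
\end{proposition}

\subsection{An extrapolated estimator}

Put $V=4^k\varsigma_B^2/r^2$ and $\alpha_0=\min\{1,\max\{r^2/\Delta,(\rho r^{k-1})^{1/k}\}\}$. Let $\beta_0,\dots,\beta_{k-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,k-1$. Given an anchor $a$ and an approximation $g$ to $B(a)$, define
\begin{gather*}
\alpha=\min\big\{1,\ \alpha_0\max\{1,\norm{z-a}/r\}\big\},\\
\Est(z\mid a,g)=\beta_0(\alpha)\,g+\sum_{j=1}^{k-1}\beta_j(\alpha)\,\hat B\Big(a+\frac j\alpha(z-a)\Big).
\end{gather*}
Every evaluation uses fresh samples.

\begin{lemma}[Bias and variance]\label{lem:est}
We have $\norm{\E\Est(z\mid a,g)-B(z)}\le(1-\alpha)\norm{g-B(a)}+\alpha r$. The variance of $\Est(z\mid a,g)$ is at most $V\alpha^2r^2\le V\alpha_0^2(r^2+\norm{z-a}^2)$.
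\end{lemma}

\begin{proof}
If $\alpha=1$, the estimator is $\hat B(z)$ and both claims hold. Otherwise $\alpha_0<1$, and $h=(z-a)/\alpha$ satisfies $\rho\norm h^k\le\rho(r/\alpha_0)^k\le r$. Apply the interpolation remainder bound to each linear functional of $t\mapsto B(a+th)$. This gives
\[
\Big\lVert B(z)-\sum_{j=0}^{k-1}\beta_j(\alpha)B(a+jh)\Big\rVert
\le\frac{\rho\norm h^k}{k!}\prod_{j=0}^{k-1}|\alpha-j|\le\alpha r .
\]
The bias bound follows because $\beta_0(\alpha)=\prod_{j=1}^{k-1}(1-\alpha/j)$ lies in $[0,1-\alpha]$. For $j\ge1$ we have $|\beta_j(\alpha)|\le\alpha\binom{k-1}j$. Hence $\sum_{j\ge1}\beta_j(\alpha)^2\le4^k\alpha^2$, which bounds the variance.
\end{proof}

\begin{algorithm}[t]
\caption{Clipped tracking of the proximal saddle point}\label{alg}
\small
\begin{algorithmic}[1]
\State $\tau\gets\big[6\Lambda+10^4(\varsigma_A^2/r^2+V\alpha_0^2)\big]^{-1}$, \ $n\gets\lceil\Delta/r^2\rceil$, \ $a_0\gets0$, \ $\bar x_0\gets0$
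\State $g_0\gets$ the mean of $1+\lceil V\rceil$ samples of $\hat B(0)$
\For{$t=0,\dots,n-1$}
\State For $z=(x,y)$, write $\hat M_t(z)=\hat A(z)+\Est(z\mid a_t,g_t)+2(x-\bar x_t,0)$
\State $z\gets a_t$
\For{$\lceil24/\tau\rceil$ steps}
\State $z'\gets\Pi_Z(z-\tau\hat M_t(z))$; \quad $z\gets\Pi_Z(z-\tau\hat M_t(z'))$
\EndFor
\State $\hat z_t=(\hx_t,\hat y_t)\gets z$
\State $a_{t+1}\gets a_t+\clip_r(\hat z_t-a_t)$; \quad $\bar x_{t+1}\gets\bar x_t+\clip_{r/8}(\hx_t-\bar x_t)$
\State $g_{t+1}\gets$ the mean of $1+\lceil V\alpha_0\rceil$ samples of $\Est(a_{t+1}\mid a_t,g_t)$
\EndFor
\State \Return $\bar x_J$, with $J$ uniform on $\{0,\dots,n-1\}$
\end{algorithmic}
\end{algorithm}

\subsection{Tracking the proximal saddle point}

The function $\tilde f(x,y)+\norm{x-\bar x_t}^2$ is $1$-strongly convex in $x$ and $1$-strongly concave in $y$. Let $z_t^*=(x_t^*,y_t^*)$ be its saddle point. Its operator $M_t(z)=M(z)+2(x-\bar x_t,0)$ is $1$-strongly monotone and $\Lambda$-Lipschitz, and $\nabla\Psi(\bar x_t)=2(\bar x_t-x_t^*)$. We follow three errors:
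\[
\delta_t=\norm{g_t-B(a_t)},\qquad d_t=\norm{a_t-z_t^*},\qquad e_t=\norm{\hat z_t-z_t^*}.
\]

\begin{lemma}[Inner loop]\label{lem:inner}
Let $\E_t$ denote expectation given the history before round $t$. Then
\[
\E_te_t^2\le0.01\,d_t^2+8(\delta_t+r)^2+0.01\,r^2 .
\]
\end{lemma}

Appendix~\ref{app:inner} proves this lemma. We also use the following inequality, valid for all vectors $a,\hat z,z^*$ and all $\gamma>0$:
\begin{equation}\label{eq:clip}
\norm{a+\clip_\gamma(\hat z-a)-z^*}^2\le\norm{a-z^*}^2-2\gamma\norm{a-z^*}+4\gamma\norm{\hat z-z^*}+\tfrac32\gamma^2 .
\end{equation}
To see this, let $h=\clip_\gamma(\hat z-a)$. Then $\ip h{\hat z-a}\ge\gamma\norm{\hat z-a}-\gamma^2/4$, and therefore
\[
\ip h{z^*-a}\ge\gamma\norm{a-z^*}-2\gamma\norm{\hat z-z^*}-\gamma^2/4 .
\]
Expanding the square gives \eqref{eq:clip}.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\textbf{The stored estimate.} Since $\norm{a_{t+1}-a_t}\le r$, the update of $g_t$ always uses $\alpha=\alpha_0$. Lemma~\ref{lem:est} and convexity of the square give
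\[
\E\delta_{t+1}^2\le\E\big((1-\alpha_0)\delta_t+\alpha_0r\big)^2+\alpha_0r^2\le(1-\alpha_0)\E\delta_t^2+2\alpha_0r^2 .
\]
As $\E\delta_0^2\le r^2$, we get $\E\delta_t^2\le2r^2$ for all $t$. By Lemma~\ref{lem:inner} and Jensen's inequality,
\begin{equation}\label{eq:et}
\E e_t\le0.1\,\E d_t+\sqrt8(\sqrt2+1)r+0.1r\le0.1\,\E d_t+7r .
\end{equation}

\textbf{The initial distance.} The first saddle value is $\tilde\Phi(x_0^*)+\norm{x_0^*}^2\le\tilde\Phi(0)$, so $\norm{x_0^*}^2\le\Delta$. The number $\tilde f(0,y_0^*)$ is at least this saddle value, and hence at least $\tilde\Phi(0)-\Delta$. Thus both $y_0^*$ and $0$ are $\Delta$-optimal for $\tilde f(0,\cdot)$. By strong concavity, each is within $\sqrt{2\Delta}$ of its maximizer. It follows that $d_0^2\le9\Delta$.

\textbf{The anchor.} Strong monotonicity gives $\norm{z_{t+1}^*-z_t^*}\le2\norm{\bar x_{t+1}-\bar x_t}\le r/4$. Using \eqref{eq:clip} with $\gamma=r$,
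\[
d_{t+1}^2\le\norm{a_{t+1}-z_t^*}^2+\frac r2(d_t+r)+\frac{r^2}{16}\le d_t^2-\frac32rd_t+4re_t+3r^2 .
\]
With \eqref{eq:et}, this becomes $\E d_{t+1}^2\le\E d_t^2-r\,\E d_t+31r^2$. Sum over $t$ and use $n\ge\Delta/r^2$ to obtain
\begin{equation}\label{eq:track}
\E d_J\le40r,\qquad\E e_J\le11r .
\end{equation}

\textbf{Descent.} Use $x_t^*$ as a trial point in the definition of $\Psi(\bar x_{t+1})$, and apply \eqref{eq:clip} with $\gamma=r/8$:
\[
\Psi(\bar x_{t+1})-\Psi(\bar x_t)\le\norm{\bar x_{t+1}-x_t^*}^2-\norm{\bar x_t-x_t^*}^2
\le-\frac r8\norm{\nabla\Psi(\bar x_t)}+\frac r2e_t+\frac{3r^2}{128}.
\]
We have $\Psi(0)-\inf\Psi\le\Delta\le nr^2$. Summing and using \eqref{eq:track} gives
\[
\E\norm{\nabla\Psi(\bar x_J)}\le8r+44r+\tfrac3{16}r\le60r .
\]

\textbf{Cost.} Initialization uses $O(1+V)$ calls. Each of the $n\le2\Delta/r^2$ rounds uses $O_k(\Lambda+\varsigma_A^2/r^2+V\alpha_0)$ calls. The definitions of $V$ and $\alpha_0$ give the stated total.
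\end{proof}

\subsection{Proof of the upper bounds}

Take $r=\eps/(120\sqrt L)=\sqrt\mu R_*/120$. In the original units, the output then has envelope accuracy $\eps/2$.

\begin{proof}[Upper bounds in Theorem~\ref{thm:radius}]
Suppose $\Y$ contains the centered ball of radius $R$. Write $\tilde f=\tilde H(x)+\ip{\tilde q(x)}y-\norm y^2/2$, and set
\[
A(x,y)=(\nabla_x\tilde f(x,y),\,y),\qquad B(x,y)=(0,-\tilde q(x)).
\]
Since $\tilde q(x)=\nabla_y\tilde f(x,0)$, the feasible query $(x,0)$ estimates $B$ at any point $(x,y)$. We may take $\varsigma_A^2=\sigma_x^2/L$ and $\varsigma_B^2=\sigma_y^2/\mu$. The maps $\tilde q$ and $\nabla_x\tilde f(x,\cdot)$ are $\sqrt\kappa$-Lipschitz, so $\Lambda=3+\sqrt\kappa$ is admissible.

For $\norm y\le\sqrt\mu R$, the function
\[
\ip{\tilde q(x)}y=\tfrac12\big[\tilde f(x,y)-\tilde f(x,-y)\big]
\]
is $1$-smooth in $x$. Therefore $D\tilde q$ is $\rho$-Lipschitz with $\rho=1/(\sqrt\mu R)$, and $\rho r\le R_*/R$. Proposition~\ref{prop:upper} with $k=2$ gives $O(S(\kappa)+\sqrt\kappa L\Delta\eps^{-2})$ calls. On a box, the algorithm only takes linear combinations, rescales vectors and projects coordinatewise, so it is zero-respecting. This proves (b) and the claim for general $\Y$. It also proves (a) when $R\ge R_*/\sqrt8$.

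For a ball with $R<R_*/\sqrt8$, replace $\mu$ in \eqref{eq:dq} by $\mu'=\eps^2/(8LR^2)>\mu$. The new primal function $\Phi'$ satisfies $0\le\Phi-\Phi'\le\eps^2/(16L)$, and the new gaps are at most $2\Delta$. The maps $\nabla_xf$ and $q$ are unchanged, and the verification above used only their Lipschitz bounds. It therefore applies with $L/\mu'=8\kappa_R$ in place of $\kappa$, and gives the cost in (a).

It remains to compare the two envelopes. Let $x$ and $x'$ be the proximal points of $\Phi$ and $\Phi'$ at a common center. Both proximal objectives are $L$-strongly convex. Adding their growth inequalities gives $L\norm{x-x'}^2\le\eps^2/(16L)$. The envelope gradients thus differ by at most $2L\norm{x-x'}\le\eps/2$, and \eqref{eq:criterion} follows.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:smooth}]
Take $A=0$ and $B=M$. The change of variables has norm $\mu^{-1/2}$, so we may use
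\[
\Lambda=\kappa+2,\qquad\rho=L_k\mu^{-(k+1)/2},\qquad\varsigma_A=0,\qquad
\varsigma_B^2=\frac{\sigma_x^2}L+\frac{\sigma_y^2}\mu\le\frac{2\sigma_y^2}\mu .
\]
Then $\rho r^{k-1}\le L_kR_*^{k-1}/\mu$, and Proposition~\ref{prop:upper} gives $O_k(S_k+\kappa L\Delta\eps^{-2})$ calls.
\end{proof}

\section{Conclusion}

For objectives with dual Hessian $-\mu I$ on a ball, the cost of dual noise is largest at radii of order $\eps/\sqrt{\mu L}$, which is the scale used in \cite{zhou}. At high accuracy it falls to $\kappa^{5/4}\eps^{-7/2}$ on a fixed ball, and to $\kappa\eps^{-2}$ without dual constraints. For general unconstrained objectives, a Lipschitz Hessian lowers it to $\kappa^{7/4}\eps^{-7/2}$.

Our bounds match in their noise terms, and we have not shown that the additive noise-free terms are optimal. The lower bound on boxes covers only zero-respecting algorithms. The oracle \eqref{eq:oracle}, like the one in \cite{zhou}, is not the gradient of a sample loss. Finally, Algorithm~\ref{alg} queries extrapolated points, so it relies on an unconstrained primal domain and on variance bounds that hold at every feasible query.

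\appendix

\section{Properties of the Chain}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
\textbf{The gradient bound.} Let $i\ge1$ be the first index with $s_i<1/2$. Write $s=s_i$, $\psi=\psi(w_i)$ and $t=\sqrt{1+\norm{w_i}^2}$. Let $a=\norm\psi^2$, so that $s^2\le a<1$ and $t=(1-a)^{-1/2}$. We have $D\psi(w_i)=(I-\psi\psi^\top)/t$. Since $\Gamma(s_{i-1})=1$ and $\Gamma$ is nondecreasing,
\[
\nabla_{w_i}F=\frac t8\psi-\frac\gamma t(v_i-s\psi)\qquad\text{for some }\gamma\ge1 .
\]
Consequently,
\[
\ip{\nabla_{w_i}F}{\psi-v_i}=\frac\gamma t\,\beta+\frac t8(a-s),\qquad\beta=1-s^2-s(1-a).
\]
If $s\le0$, then $\beta\ge1-a>0$. If $0\le s<1/2$, then $\beta\ge1/4$.

When $a\ge3/4$, we have $t\ge2$ and $a-s\ge1/4$, so the inner product is at least $1/16$. When $a<3/4$, we have $t<2$, $\beta\ge1/4$ and $a-s\ge s^2-s\ge-1/4$, so it is at least $1/8-1/16$. Since $\norm{\psi-v_i}\le2$, both cases give $\norm{\nabla F}\ge1/32$.

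\textbf{The derivative bounds.} Call a family of smooth maps between normed spaces \emph{uniform} if, for each $n\ge1$, its $n$th derivatives are bounded independently of the point and of $T,d,v$. By polarization, it is enough to check derivatives along lines. Compositions of uniform maps are uniform. So are products of bounded uniform maps under a bilinear map of norm at most one.

The map $\psi$ is uniform. Indeed, every line lies in a subspace of dimension at most two, which $\psi$ preserves. On $\R^2$, each partial derivative of $\psi$ is a finite combination of terms $w^I(1+\norm w^2)^{-j/2}$ with $|I|\le j$, and these are bounded. Hence $w\mapsto(\psi(w_i))_i$ is bounded and uniform for the norm $\max_i\norm{\cdot}$. Since $\sum_i\norm{h_i}^{2n}\le\norm h^{2n}$, the map $w\mapsto(\vartheta(s_i))_i$ is uniform into Euclidean $\R^T$.

Next, for $\varphi\in\mathbb C^T$ and $\varphi_0=\pi/2$, let
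\[
\Omega_i(\varphi)=\sin^2\varphi_{i-1}\prod_{l=i}^T\cos^2\varphi_l,\qquad
\Sigma_T=\sum_{i=1}^{T+1}|\Omega_i(\varphi)| .
\]
Then $\Sigma_0=1$ and $\Sigma_T=|\cos\varphi_T|^2\,\Sigma_{T-1}+|\sin\varphi_T|^2$. Because $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)\ge1$, induction gives
\[
\Sigma_T\le\prod_{l=1}^T\cosh(2\operatorname{Im}\varphi_l)\le\exp\big(2\norm{\operatorname{Im}\varphi}^2\big).
\]
Take a real point $\varphi$ and a real unit vector $h$. Cauchy's formula on the unit circle, applied to $z\mapsto\Omega(\varphi+zh)$, bounds the $\ell_1$ norm of its $n$th derivative at zero by $n!\exp(2)$. So $\Omega$ is uniform from $\ell_2$ to $\ell_1$, and therefore so is $w\mapsto\omega(w)$.

Multiplying blockwise shows that $b$, $P$ and $Q$ are bounded and uniform for the norm $\sum_i\norm{\cdot}$. This norm dominates the Euclidean norm, so $W$ and $\norm Q^2$ are uniform as well. Finally, the $n$th derivative along $h$ of the $i$th link of $F$ is $O_n((\norm{h_{i-1}}+\norm{h_i})^n)$, where $h_0=0$. For $n\ge2$ these terms sum to $O_n(\norm h^n)$. This gives the bounds on $F$ and $U$.
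\end{proof}

\section{Proof of the Progress Bound}\label{app:progress}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Number the calls $0,\dots,N-1$. Let $w^t$ be the chain variable of call $t$, and set $w^N=\hat w$. Put $J_t=\min\{T,\sum_{t'<t}\xi^{t'}\}$. Markov's inequality gives
\begin{equation}\label{eq:successes}
\Prob(J_N=T)\le Np/T\le1/4 .
\end{equation}

(a) We begin with a fact about a uniform unit vector $v\in\R^d$. Suppose a vector $a$ with $\norm a\le1$ is determined by at most $N$ adaptively chosen inner products with $v$. Then
\begin{equation}\label{eq:sphere}
\E\ip va^2\le\frac{N+1}{d-N}.
\end{equation}
To prove this, apply Gram--Schmidt to the measurement vectors followed by $a$. Insert an arbitrary new direction whenever a vector lies in the span of the earlier ones. We obtain orthonormal vectors $o_1,\dots,o_{N+1}$ whose span contains $a$, and each $o_i$ is a function of $\ip v{o_1},\dots,\ip v{o_{i-1}}$. Given these numbers, the component of $v$ orthogonal to $o_1,\dots,o_{i-1}$ is uniform on a sphere of radius at most one, by induction and rotational invariance. Thus $\E\ip v{o_i}^2\le1/(d-N)$, and summing proves \eqref{eq:sphere}.

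Now draw $v_1,\dots,v_T$ independently and uniformly. Define an auxiliary run with the same seed and the same Bernoulli variables. When $J_t<T$, answer call $t$ by the rule in (C) with $j=J_t$, whether or not $w^t\in\Wc_{J_t}$. When $J_t=T$, use the true oracle.

Condition on the seed and the Bernoulli variables, and fix $t\le N$ and $l>J_t$. Condition also on all $v_i$ with $i\ne l$. In the auxiliary run, $w^t$ depends on $v_l$ only through at most $t$ adaptive inner products. By \eqref{eq:sphere} and Markov's inequality,
\[
\Prob\big(s_l(w^t)\ge1/4\big)\le\frac{16(N+1)}{d-N}.
\]
There are at most $T(N+1)$ pairs $(t,l)$. So with probability at least $3/4$, the auxiliary run has $s_l(w^t)<1/4$ for all $t\le N$ and all $l>J_t$. On this event, (C) and induction show that the auxiliary and true runs coincide. Together with \eqref{eq:successes}, this gives $s_T(\hat w)<1/4$ with probability at least $1/2$ on average over $v$. Some fixed $v$ therefore attains this probability.

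(b) Suppose a query vanishes in all blocks with index above $j$, where $j<T$. Its chain variable then lies in $\Wc_j$. For $f^\circ$ and $l>j$, the formulas in Lemma~\ref{lem:local} give
\[
\nabla_{u_l}f^\circ=(\theta-\iota(\norm u))u_l+y_l=0,\qquad
\nabla_{w_l}f^\circ=\theta\Big[\frac{w_l}8+D\psi(w_l)\big(\omega_l^2\psi(w_l)+\omega_ly_l\big)\Big]=0 .
\]
Block $l$ of \eqref{eq:oracle} equals $(\xi/p)\theta\omega_l$, which vanishes for $l>j+\xi$. For $f^{\rm p}$, the gradient of $F+W$ vanishes above block $j$, and that of $W$ vanishes above block $j+1$. In either case the reply vanishes above block $j+\xi$. By induction, query $t$ vanishes above block $J_t$, and the output vanishes above block $J_N$. By \eqref{eq:successes}, $s_T(\hat w)=0$ with probability at least $3/4$.
\end{proof}

\section{The Two-Point Bound}\label{app:twopoint}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
We may assume $\sigma_y>0$. Let $x_0=32\eps/L$ and
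\[
f_\pm(x,y)=\tfrac12\sqrt{\mu L}\,(x\mp x_0)\,y-\frac\mu2y^2 .
\]
The Hessian has norm at most $\frac12\sqrt{\mu L}+\mu\le L$, and $G_0\le Lx_0^2/8\le\Delta$. The derivative of $\Phi_\pm$ is $\frac L4(x\mp x_0)$, clipped at the level $\frac12\sqrt{\mu L}\,R\ge8\eps$. If $\pm x\le0$, its absolute value is at least $8\eps$. By \eqref{eq:compare}, the envelope gradient at such a point has absolute value at least $16\eps/3$.

Return the primal gradient exactly, and add $\mathcal N(0,\sigma_y^2)$ noise to the dual gradient. The primal replies agree for the two signs, and the dual means differ by $32\eps/\sqrt\kappa$ at every query. By the chain rule, the two transcripts of $N$ calls have relative entropy $512N\eps^2/(\kappa\sigma_y^2)$. If $N\le\kappa\sigma_y^2/(1024\eps^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. For one of the two signs, the event $\pm\hx\le0$ then has probability at least $1/4$. The expected norm of the envelope gradient is at least $4\eps/3$ on that instance.
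\end{proof}

\section{Analysis of the Inner Loop}\label{app:inner}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Write $z^*=z_t^*$ and $\bar\delta=\delta_t+r$. By Lemma~\ref{lem:est}, $\hat M_t(z)$ estimates $M_t(z)$ with bias at most $\bar\delta$. Its variance is at most
\begin{equation}\label{eq:variance}
\varsigma_A^2+V\alpha_0^2\big(r^2+\norm{z-a_t}^2\big)\le\frac{10^{-4}}\tau\big(r^2+2d_t^2+2\norm{z-z^*}^2\big).
\end{equation}
Consider one step from $z$, with midpoint $z'$ and result $z^+$. Let $h=\hat M_t(z)$ and $h'=\hat M_t(z')$. The optimality conditions of the two projections give
\begin{align*}
\norm{z^+-z^*}^2&\le\norm{z-z^*}^2-2\tau\ip{h'}{z'-z^*}+2\tau\ip{h-h'}{z^+-z'}-\norm{z^+-z'}^2-\norm{z'-z}^2\\
&\le\norm{z-z^*}^2-2\tau\ip{h'}{z'-z^*}+\tau^2\norm{h-h'}^2-\norm{z'-z}^2 .
\end{align*}
Condition on the past, and put $X=\norm{z-z^*}^2$, $X'=\E\norm{z'-z^*}^2$ and $Y=\E\norm{z'-z}^2$. Strong monotonicity and the optimality of $z^*$ give $\ip{M_t(z')}{z'-z^*}\ge\norm{z'-z^*}^2$. Since $h'$ uses fresh samples, it follows that $2\,\E\ip{h'}{z'-z^*}\ge X'-\bar\delta^2$. Also,
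\[
\norm{h-h'}^2\le3\Lambda^2\norm{z-z'}^2+3\norm{h-M_t(z)}^2+3\norm{h'-M_t(z')}^2 .
\]
Using \eqref{eq:variance} and $\tau\le1/(6\Lambda)\le1/6$, we obtain
\[
\E\norm{z^+-z^*}^2\le X-\tau X'-\tfrac{11}{12}Y+2\tau\bar\delta^2+6\cdot10^{-4}\,\tau\big(r^2+2d_t^2+X+X'\big).
\]
The terms in $X'$ and $Y$ sum to at most $-\frac34\tau(X'+Y)\le-\frac38\tau X$. Hence
\[
\E\norm{z^+-z^*}^2\le(1-\tau/4)X+2\tau\bar\delta^2+6\cdot10^{-4}\,\tau(r^2+2d_t^2).
\]
After $\lceil24/\tau\rceil$ steps from $a_t$,
\[
\E_te_t^2\le\exp(-6)\,d_t^2+8\bar\delta^2+0.0024\,(r^2+2d_t^2).
\]
The lemma follows because $\exp(-6)+0.0048<0.01$.
\end{proof}

\section{The Primal-Gradient Criterion}\label{app:gradient}

We prove the last sentence of Corollary~\ref{cor:fixed}. At fixed parameters, every chain used in Section~\ref{sec:lower} has $T\to\infty$ as $\eps\to0$. The lower bounds therefore come from Lemma~\ref{lem:scale}, which covers both criteria.

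For the upper bounds, $R\ge R_*$ once $\eps$ is small, so no regularization is used. After Algorithm~\ref{alg}, run extragradient steps for $M_J$ from $a_J$, using the original unbiased oracle. Its variance in the rescaled variables is at most $\varsigma^2=\sigma_x^2/L+\sigma_y^2/\mu$. For a step size $\tau'\le1/(6\Lambda)$, the computation in Appendix~\ref{app:inner} gives
\[
\E\norm{z^+-z^*}^2\le(1-\tau'/4)\norm{z-z^*}^2+6\tau'^2\varsigma^2 .
\]
By \eqref{eq:track}, the point $z=(x,y)$ reached after $n'$ steps satisfies
\[
\E\norm{z-z_J^*}\le40r\exp(-\tau'n'/8)+\sqrt{24\tau'}\,\varsigma .
\]
Take $1/\tau'=6\Lambda+96\kappa^2\varsigma^2/r^2$ and $n'=\lceil8\log(80\kappa)/\tau'\rceil$. The right-hand side is then at most $r/\kappa$.

The maximizer of $\tilde f(x,\cdot)$ is $\sqrt\kappa$-Lipschitz in $x$, so $\tilde\Phi$ is $(1+\kappa)$-smooth. Since $\nabla\tilde\Phi(x_J^*)=\nabla\Psi(\bar x_J)$, we conclude that
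\[
\E\norm{\nabla\tilde\Phi(x)}\le60r+2r\le\eps/\sqrt L .
\]
Thus $\hx=x/\sqrt L$ satisfies $\E\norm{\nabla\Phi(\hx)}\le\eps$. The extra steps are zero-respecting on boxes. Their number is of order $\eps^{-2}$ at fixed parameters, so they do not affect the rates in Corollary~\ref{cor:fixed}.

\end{document}
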